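# Fuel Limits of Robust Path-following for Keplerian Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliding mode law of Negri and Prado holds a particle on a Keplerian orbit under disturbances of magnitude at most $D$. In ideal sliding, its worst-case consumption of $\Delta V$ per unit time is $D$. This work determines how much of that fuel any other law can save. We consider point-mass gravity, deterministic causal laws with unlimited thrust, and the worst-case long-run consumption as $D\to0$ with the permitted region fixed. In a vanishingly narrow tube about an ellipse of eccentricity $e$, the best possible saving is always below $8.6\%$, and equals the fraction $e^3/16+O(e^4)$. If the particle only has to remain in a shell $r_1\le r\le r_2$, the optimal consumption is
$$\left[\tfrac38+\Theta\big((r_1/r_2)^{5/31}\big)\right]D .$$
Hence no such shell, however wide, permits a saving of more than five eighths. A law based on bi-elliptic transfers approaches this limit.

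## 1 Introduction

A vehicle that follows a path has more freedom than one that tracks a timed reference, and this freedom can remove performance limitations [1]. For a spacecraft, the performance that limits the mission is usually fuel. It is therefore natural to ask what the freedom is worth in $\Delta V$.

Negri and Prado [9] obtained robust path-following of Keplerian orbits by regulating the angular momentum and eccentricity vectors with sliding modes. On the target orbit, their equivalent control cancels the disturbance. They also proposed letting the orbit drift within a deadband, so that only secular effects are corrected, and sought bounds on the distance $r$ during the drift. Idle-thruster operation was subsequently simulated near small bodies [10, 11]. These works do not determine how much fuel a deadband is guaranteed to save.

The minimum fuel for a *prescribed* maneuver has been studied with primer vectors [8], moment problems [12] and reachable sets [4]. A survey of the classical results is given in [5]. The transfers that a weak acceleration can produce are described by an averaged Hamiltonian [3]. Recent work includes robust tube control on eccentric orbits [7] and a fuel lower bound for holding a radial offset in linearized relative motion [2]. We know of no earlier evaluation of the constants in the worst-case problem, where the disturbance determines which maneuvers are needed.

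In this paper, we treat the two extremes of the deadband. For a spherical shell, Theorems 1 and 2 give the limiting constant $3/8$ and the exact order at which it is approached. For a narrow tube about an ellipse, Theorem 3 shows that exact cancellation is nearly optimal. All results concern weak disturbances bounded in the Euclidean norm.

The lower bounds come from integrals of motion that the disturbance can increase steadily and that the controller can decrease only by paying. For the shell, we build such an integral from the impulse needed to escape. For the tube, we find a primer vector whose magnitude is constant up to terms of order $e^3$. Two examples interpret the results.

## 2 Problem Statement

In units with gravitational parameter $\mu=1$, the state $x=(\vec r,\vec v)\in\mathbb R^6$ obeys
$$\dot{\vec r}=\vec v,\qquad \dot{\vec v}=-\frac{\vec r}{r^3}+\vec d+\vec u. \tag{1}$$
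The disturbance is any measurable function of time with $|\vec d|\le D$. The control consists of a locally integrable acceleration and finitely many impulses in each bounded time interval. Its cost $\Delta V(t)$ is the integral of the acceleration magnitude plus the sum of the impulse magnitudes up to time $t$. Trajectories are right-continuous.

A *control law* fixes an initial state and assigns a control to each disturbance, so that the trajectory on $[0,t]$ depends only on the disturbance on $[0,t]$. In particular, the law may measure the current disturbance exactly. For a set of states $\mathcal S$, define
$$\kappa_D(\mathcal S)=\inf_{\text{laws}}\ \sup_{\vec d}\ \limsup_{t\to\infty}\frac{\Delta V(t)}{Dt}, \tag{2}$$
where the infimum is over laws that keep every trajectory in $\mathcal S$. We write $\underline\kappa$ and $\overline\kappa$ for the lower and upper limits of $\kappa_D$ as $D\to0$.

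Let $\vec h$ and $\vec e$ be the angular momentum and eccentricity vectors. We consider two sets:

- The *shell* $\mathcal S_\rho$ is defined by $0<r_1\le r\le r_2$, with $\rho=r_1/r_2<1$. The velocity is unrestricted. By scaling, $\underline\kappa$ and $\overline\kappa$ depend only on $\rho$.
- The *tube* $\mathcal T_\omega$ about a desired ellipse is defined by $|\vec h-\vec h_d|\le\omega$ and $|\vec e-\vec e_d|\le\omega$. We take $\omega$ small enough that it is a compact union of ellipses.

Holding $\vec h$ and $\vec e$ exactly constant forces $\vec u=-\vec d$. Thus the law of [9], in ideal sliding on the desired ellipse, has worst-case ratio $1$ in Eq. (2).

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. The notation $f\asymp g$ means $cg\le f\le Cg$.

### 2.1 Two-body Problem Fundamentals

We use the radial-transverse-normal frame $(\hat r,\hat\theta,\hat h)$. Let $W=v^2/2-1/r$ and $y=\max(-W,0)$. On an ellipse with semi-major axis $a$, set $\eta=\sqrt{1-e^2}$, so that $y=1/(2a)$ and $\eta=h\sqrt{2y}$. The subscripts $p$ and $a$ denote periapsis and apoapsis. With true anomaly $\theta$ and eccentric anomaly $E$,
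$$r=\frac{h^2}{1+e\cos\theta}=a(1-e\cos E),\qquad \vec v=\frac{e\sin\theta\,\hat r+(1+e\cos\theta)\hat\theta}{h}.$$
The time average over the ellipse is $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g\,(r/a)\,dE$. In particular,
$$\langle\vec v\rangle=0,\quad \langle\vec r\rangle=-\tfrac32a\vec e,\quad \langle r\rangle=a(1+e^2/2),\quad \langle v^2\rangle=1/a. \tag{3}$$

The *primer* of an integral of motion $I$ is $\vec p_I=\partial I/\partial\vec v$. It is a periodic instance of Lawden's primer vector [8]. Along Eq. (1),
$$\dot I=\vec p_I\cdot(\vec u+\vec d). \tag{4}$$
The primers of $W$ and $h$ are $\vec v$ and $r\hat\theta=\hat h\times\vec r$. For constants $A$ and $B$,
$$|A\vec v+Br\hat\theta|^2=A^2(2/r-1/a)+2ABh+B^2r^2. \tag{5}$$
This is convex in $1/r$, and hence in $\cos\theta$.

We will use the integral
$$\Phi=\frac{2hy}{1+e+\sqrt{2(1+e)}}. \tag{6}$$
It is locally Lipschitz on all states with $r>0$, and $hy/2\le\Phi\le hy$. On an ellipse it is the classical impulse for escape from periapsis:
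$$\Phi=\sqrt{2/r_p}-v_p=\frac{\phi(e)}{h},\qquad \phi(e)=\sqrt{2(1+e)}-1-e.$$
Let $0<e<1$ and $k=\sqrt{(1+e)/2}$. Differentiating with $e^2=1+2Wh^2$ gives
$$\vec p_\Phi=-\alpha\vec v+\beta r\hat\theta,\qquad \alpha=\Big(1-\frac1{2k}\Big)\frac he,\qquad \beta=\frac1{2ae(1+k)}. \tag{7}$$
Its radial and transverse components are
$$p_R=-\Big(1-\frac1{2k}\Big)\sin\theta,\qquad p_T=-1+\Big(1-\frac1{2k}\Big)(1-\cos\theta)+\frac{1-\cos E}{2(1+k)}. \tag{8}$$
The magnitude is $1$ at periapsis and $1-1/(k+k^2)\le1/2$ at apoapsis. The convexity in Eq. (5), and the inequality $\cos E\ge\cos\theta$, give respectively
$$|\vec p_\Phi|^2\le1-\tfrac38(1-\cos\theta),\qquad p_T\le-\cos\theta. \tag{9}$$

## 3 Main Results

The disturbance acts throughout the orbit, while the controller can choose where to thrust. The first proposition turns this observation into a lower bound.

**Proposition 3.1.** *Let $\mathcal S$ be a shell or a tube, and let $\mathcal K$ be the compact set of states whose Keplerian orbits lie in $\mathcal S$. Let $I$ be bounded on $\mathcal S$, and let $\gamma,\Lambda>0$. Suppose that:*

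*(i) along every trajectory in $\mathcal S$, and for $s<t$,*
$$|I(x(t))-I(x(s))|\le\Lambda[\Delta V(t)-\Delta V(s)+D(t-s)];$$

*(ii) near $\mathcal K$, $I$ is the maximum of finitely many $C^1$ integrals $I_j$, and on each ellipse of $\mathcal K$ where $I_j=I$,*
$$\max|\vec p_{I_j}|\le\Lambda,\qquad\langle|\vec p_{I_j}|\rangle\ge\gamma.$$

*Then $\underline\kappa(\mathcal S)\ge\gamma/\Lambda$.*

*Proof.* Fix a small $\tau>0$. By compactness, (ii) holds with constants $\Lambda+\tau$ and $\gamma-\tau$ on a compact neighborhood $\mathcal N$ of $\mathcal K$ that is a union of ellipses. Choose $T_*$ larger than all periods in $\mathcal N$ and, for a shell, larger than $2\pi(2r_2)^{3/2}$.

A Keplerian arc that stays in the shell for time $T_*$ belongs to $\mathcal K$. Indeed, if $W\le-1/(4r_2)$, the arc covers a full period. Otherwise $d^2(r^2)/dt^2=4W+2/r\ge1/r_2$, and the arc leaves within time $\sqrt{8r_2^3}<T_*$.

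It follows that, for some $\nu>0$, every trajectory that stays in $\mathcal S$ for time $T_*$ with $\Delta V+DT_*\le2\nu$ starts in $\mathcal N$. For a tube this is trivial. For a shell, such trajectories have bounded initial velocities, since displacement and gravity are bounded. Counterexamples with $\nu\to0$ would therefore have a subsequence converging to a Keplerian arc in the shell but outside $\mathcal K$.

Given a law, we construct the disturbance in steps. Let $x_n$ be the state at the start of step $n$.

- If $x_n\notin\mathcal N$, apply $\vec d=0$ for time $T_n=T_*$.
- If $x_n\in\mathcal N$, choose $j$ with $I_j(x_n)=I(x_n)$. Let $\bar x(t)$ be the unperturbed motion from $x_n$, with period $T_n$. For time $T_n$, apply a disturbance of magnitude $D$ along $\vec p_{I_j}(\bar x(t))$, or zero where this vector vanishes.

Causality makes this construction well defined. Let $U_n$ be the fuel spent in step $n$. We claim that, for small $D$,
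$$I(x_{n+1})-I(x_n)\ge(\gamma-2\tau)DT_n-(\Lambda+2\tau)U_n. \tag{10}$$

If $U_n\le\nu$ and $DT_*\le\nu$, then $x_n\in\mathcal N$. For $\nu$ sufficiently small, the primer along the actual trajectory, including the impulse segments, is within $\tau$ of the primer along $\bar x$. Integrating Eq. (4) for $I_j$ and using $I\ge I_j$ proves the claim. If $U_n>\nu$, the claim follows from (i) once $(\Lambda+\gamma)DT_*\le2\tau\nu$.

The step lengths are bounded below and $I$ is bounded. Summing Eq. (10) gives $\kappa_D\ge(\gamma-2\tau)/(\Lambda+2\tau)$ for small $D$. Finally, let $\tau\to0$. ∎

Next we estimate the primers obtained by modifying $\Phi$.

**Proposition 3.2.** *On a noncircular ellipse, let $\vec p=\vec p_\Phi+A\vec v+Br\hat\theta$, with constants $A,B\ge0$.*

*(a) At a point where $Br\le1/24$, we have $|\vec p|\le1$ if $Av\le1/24$. The same holds if instead $Av_p\le3/2$ and $r_p/r_a\le1/6$.*

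*(b) $\displaystyle\langle|\vec p|\rangle\ge\frac3{4(1+k)}+\frac{3eB}{4y}\ge\frac38+\frac{3eB}{4y}.$*

*(c) If $Av_p\le1/24$ and $Br_a\le1/24$, then $\langle|\vec p|\rangle\ge\frac38+c\eta^{5/3}$.*

*(d) If $e\ge1/2$, then $\langle|\vec p_\Phi|\rangle\le\frac38+C\eta^{5/3}$.*

*Proof.* (a) In the first case, $\vec w=A\vec v+Br\hat\theta$ has magnitude $w\le1/12$. If $\cos\theta\le1/2$, Eq. (9) gives $|\vec p|\le\sqrt{13/16}+1/12<1$. If $\cos\theta\ge1/2$, then $p_T\le-1/2$, $p_Rw_R\le0$ and $w_T\ge|w_R|$. Hence $|\vec p|^2\le1-w/\sqrt2+w^2\le1$.

In the second case, $\vec p_\Phi+3\vec v/(2v_p)$ has magnitude $1/2$ at periapsis and at most $3/4$ at apoapsis. By Eq. (5), its magnitude is at most $3/4$ everywhere. The assertion therefore holds for $Av_p=3/2$. It also holds for $A=0$, and follows between these values by convexity.

(b) Equations (3) and (7) give $\langle\vec p\rangle=-\frac32a(\beta+B)\,\hat h\times\vec e$. Now use $\langle|\vec p|\rangle\ge|\langle\vec p\rangle|$.

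(c) By (b), it suffices to treat small $\eta$. Scale to $a=1$. As $\eta\to0$, we have $\alpha/\eta\to1/2$ and $\beta\to1/4$. Also $A\le\eta/24$ and $B\le1/24$. On the arc $\eta^{1/3}\le E\le2\eta^{1/3}$, we have $r\asymp\eta^{2/3}$ and $v\asymp\eta^{-1/3}$. Thus $|\vec p|\le C\eta^{2/3}$ there, while
$$\vec p\cdot\hat e=\sin E\left[\frac{\alpha-A}{r}-(\beta+B)\eta\right]\asymp\eta^{2/3}.$$
The unit vector $\hat n$ along $\langle\vec p\rangle$ is perpendicular to $\hat e$. On this arc, therefore,
$$|\vec p|-\vec p\cdot\hat n\ge\frac{(\vec p\cdot\hat e)^2}{2|\vec p|}\ge c\eta^{2/3}.$$
The arc occupies at least the fraction $c\eta$ of the period, and the left side is nonnegative elsewhere. Averaging and using $\langle\vec p\rangle\cdot\hat n\ge3/8$ proves (c).

(d) Again take $a=1$. Equation (5) gives $|\vec p_\Phi|^2\le\alpha^2v^2+\beta^2r^2$, so
$$|\vec p_\Phi|\le\beta r+\min\Big(\alpha v,\frac{\alpha^2v^2}{2\beta r}\Big).$$
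Here $\langle\beta r\rangle=3/8+O(\eta^2)$, $\alpha\le\eta$, $\beta\ge1/4$ and $v^2\le2/r$. The last term thus has average at most
$$C\int_0^\pi\min(\eta\sqrt r,\eta^2/r)\,dE.$$
Since $r\asymp\eta^2+E^2$, splitting at $E=\eta^{1/3}$ bounds this by $C\eta^{5/3}$. ∎

We can now prove the lower bound for the shell.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $0<\rho<1$,*
$$\underline\kappa(\mathcal S_\rho)\ge\tfrac38+c\rho^{5/31}.$$

*Proof.* Narrowing the shell cannot reduce the cost, so it suffices to treat small $\rho$. Scale to $r_2=1$ and $r_1=\varepsilon^{31/5}$, with $\varepsilon$ small. Set
$$b=\tfrac1{100},\quad\delta=b\varepsilon,\quad\eta_0=\varepsilon^{3/5},\quad Y=y+1/\varepsilon,\quad m=\eta_0/\sqrt Y.$$
We use $I=\max(I_+,I_-)$, where
$$I_+=\Phi-\frac{\delta\eta_0^2}{m+h},\qquad I_-=-\Phi-bh+\frac{\delta^3\eta_0^2}{\delta m+h}. \tag{11}$$
On the shell, $I_+$ is bounded and $I_-$ is bounded above. Hence $I$ is bounded.

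On noncircular ellipses, $\pm\vec p_{I_\pm}=\vec p_\Phi+A_\pm\vec v+B_\pm r\hat\theta$, with
$$A_+=\frac{\delta m^3}{2(m+h)^2}\le\frac{\delta m}2,\qquad B_+=\frac{\delta\eta_0^2}{(m+h)^2},$$
$$A_-=\frac{\delta^4m^3}{2(\delta m+h)^2}\le\frac{\delta^2m}2,\qquad B_-=b+\frac{\delta^3\eta_0^2}{(\delta m+h)^2}.$$
Because $r\le1$ and $yr\le1$ in the shell,
$$B_\pm r\le(b+\delta Y)r\le2b+\delta<1/24. \tag{12}$$

*Step 1: the active branch.* Call $I_\pm$ active where it equals $I$. We have
$$I_+\text{ active}\ \Rightarrow\ h>\tfrac23\delta m,\qquad I_-\text{ active}\ \Rightarrow\ hy\le2\delta mY. \tag{13}$$
For the first implication, suppose $h\le\frac23\delta m$. Then either $y=0$ or $\eta\le\delta\eta_0$, so Eq. (6) gives $2\Phi\le1.1hy$. Consequently,
$$2\Phi+bh\le1.1hY<\frac{\delta mY}{1+\delta}\le\frac{\delta\eta_0^2}{m+h},$$
and $I_+<I_-$. For the second, $I_-\ge I_+$ implies $hy\le2\Phi\le(\delta+\delta^2)mY$.

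In particular, if $I_-$ is active and $y\ge1/3$, then $\eta\le C\eta_0\sqrt\varepsilon$, so $e>1/2$.

*Step 2: the peak of the primer.* Consider a noncircular elliptic state in the shell. Its osculating orbit need not lie in the shell. Since $m\le\varepsilon^{11/10}$ and $v\le\sqrt{2/r_1}$, we have $A_-v\le b^2$.

Where $I_+$ is active, use $v_p\le2/h$. If $h\ge m$, then $A_+v_p\le\delta$. If $h<m$, then Eq. (13) gives $A_+v_p\le3/2$, and $\eta\le\sqrt2\eta_0$ gives $r_p/r_a\le1/6$. In every case, Proposition 3.2(a) bounds the active primer by $1$.

If $W>0$ and $h\ne0$, the primers are $\pm B_\pm r\hat\theta$, and Eq. (12) gives the same bound. At each position, the remaining velocities form a null set. The locally Lipschitz integral $I$ is therefore $1$-Lipschitz in $\vec v$ at every position in the shell.

This proves hypothesis (i) of Proposition 3.1 across impulses. Between impulses, for almost every $t$, the state $x(t+s)$ differs by $o(s)$ from the Keplerian propagation of $(\vec r,\vec v+s(\vec u+\vec d))$. Hence $|\dot I|\le|\vec u+\vec d|$, which completes (i) with $\Lambda=1$.

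*Step 3: the mean of the primer.* Consider a noncircular ellipse contained in the shell, so that $y\ge1/2$. There are four cases.

- If $I_-$ is active and $y\le1/\varepsilon$, then $B_-/y\ge\delta$.
- If $I_-$ is active and $y>1/\varepsilon$, then $h\le4\delta m$ by Eq. (13), so $B_-/y\ge\delta/25$.
- If $I_+$ is active and $\eta\le\sqrt2\eta_0$, then $\sqrt y\,(m+h)\le2\eta_0$, so $B_+/y\ge\delta/4$.
- If $I_+$ is active and $\eta>\sqrt2\eta_0$, then $h\ge m$, $A_+v_p\le\delta$ and $\eta^{5/3}\ge\varepsilon$.

In the first three cases $e>1/2$, and we apply Proposition 3.2(b). In the last we apply Proposition 3.2(c). Every active primer thus has mean magnitude at least $3/8+c\varepsilon$.

*Step 4: circular orbits.* The function $\Phi$ is not differentiable at $e=0$. For $e\le\sigma$, replace it in Eq. (11) by $\phi(g(e))/h$, where $g(e)=(e^2+\sigma^2)/(2\sigma)$. Both branches become $C^1$ on all ellipses. By Step 1 and compactness, only $I_+$ is active on the modified part of the shell when $\sigma$ is small.

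Differentiation, with $r/h^2=1+O(\sigma)$, shows that its primer there is
$$\frac e\sigma(\vec p_\Phi+\vec w)+\Big(1-\frac e\sigma\Big)\big(\vec w-(\sqrt2-1)\hat\theta\big)+O(\sigma),$$
where $\vec w=A_+\vec v+B_+r\hat\theta$ and $|\vec w|\le2b+2\delta\le0.022$. Its magnitude is at most $1+O(\sigma)$. Equation (8) gives $\langle p_T\rangle=1-\sqrt2+O(\sigma)$, so its mean magnitude on ellipses in the shell exceeds $0.39$.

Proposition 3.1 now applies with $\gamma=3/8+c\varepsilon$ and $\Lambda=1+O(\sigma)$. Let $\sigma\to0$ and recall that $\varepsilon=\rho^{5/31}$. ∎

**Corollary 1.1.** *For every shell there is $D_0>0$ with the following property. If $D<D_0$, every law that keeps the particle in the shell has $\limsup_{t\to\infty}\Delta V(t)/t>3D/8$ for some disturbance with $|\vec d|\le D$.*

Both the constant and the exponent in Theorem 1 are best possible. The next construction uses the classical bi-elliptic transfer [6] as a station-keeping maneuver.

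**Theorem 2.** *There is an absolute constant $C$ such that, for every $0<\rho<1$,*
$$\overline\kappa(\mathcal S_\rho)\le\tfrac38+C\rho^{5/31}.$$
*For small $\rho$, this bound is achieved by an impulsive law that measures only the state.*

*Proof.* Cancellation on a circular orbit gives $\kappa_D\le1$, so we may take $\rho$ small. Scale to $r_1=\varepsilon^{26/5}$ and $r_2=1/\varepsilon$. Constants in $O(D)$ may depend on $\varepsilon$.

Call an ellipse a *parking orbit* if $a=1$ and $\Phi=\Phi_*:=\varepsilon^{8/5}$. Its orientation is arbitrary. Starting on a parking orbit, repeat the following cycle.

1. Coast until $\Phi$ falls to $\varepsilon\Phi_*$ or the coasting time reaches $\Phi_*/(\varepsilon D)$.
2. Apply three tangential impulses. At periapsis, raise the apoapsis to $r_2/2$. At that apoapsis, restore the parking periapsis. At the next periapsis, restore $a=1$.

The times and impulses in the second stage are computed from the state at the end of the coast, ignoring the disturbance.

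Suppose a coast starts at $t=0$ within $O(D)$ of a parking orbit. While $1/2\le a\le2$, we have $|\dot h|\le4D$ and $h\ge\Phi$. Hence
$$\varepsilon\Phi_*\le h\le C\varepsilon^{3/5}.$$
These inequalities define a compact family of ellipses, independent of $D$. On it, $\langle v\rangle\le\sqrt2$, and Proposition 3.2(d) gives $\langle|\vec p_\Phi|\rangle\le3/8+C\varepsilon$.

During each period the trajectory is within $O(D)$ of a Keplerian one. Summing Eq. (4) over successive periods, and over a final incomplete period, gives for small $D$
$$|W(t)-W(0)|\le2Dt+O(D),\qquad|\Phi(t)-\Phi_*|\le HDt+O(D), \tag{14}$$
where $H=3/8+C\varepsilon$. Since $Dt\le\varepsilon^{3/5}$, the first inequality keeps $a$ close to $1$. These estimates therefore hold throughout the coast.

Equation (6) now gives $2\Phi\le h\le8\Phi$, so $r_p\ge h^2/2\ge2r_1$. The coast and the planned transfer lie in $2r_1\le r\le r_2/2$. The transfer takes a time bounded independently of $D$, so the disturbance changes it by $O(D)$. It stays in the shell and ends within $O(D)$ of a parking orbit. This error does not accumulate, because each transfer is planned from the measured state.

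Let $t$ be the duration of the coast. The first and last impulses are smaller than the corresponding escape impulses, $\Phi(t)$ and $\Phi_*$. The two transfer ellipses have angular momenta at most $\sqrt2\,h(t)$ and $\sqrt2\,h_*$, where $h_*$ is the parking value. The middle impulse is thus at most $2\sqrt2\,\varepsilon(h(t)+h_*)$. The cycle costs at most
$$(1+C\varepsilon)(\Phi(t)+\Phi_*). \tag{15}$$

If the coast ends at $\Phi(t)=\varepsilon\Phi_*$, Eq. (14) gives $(1-\varepsilon)\Phi_*\le HDt+O(D)$. If it ends at the time limit, then $\Phi_*=\varepsilon Dt$, and
$$\Phi(t)+\Phi_*\le(H+2\varepsilon)Dt+O(D).$$
In both cases $Dt\ge\Phi_*$, so the $O(D)$ terms can be absorbed. Equation (15) is then at most $(3/8+C\varepsilon)Dt$. Each cycle pays only after its coast, and summing over cycles proves the theorem. ∎

**Remark 1.** The law of Theorem 2 abandons any prescribed path. It shows that the constant $3/8$ cannot be raised for all shells, but it needs a very wide shell to approach it.

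We now turn to the tube. Oriented ellipses form a five-dimensional manifold with local coordinates $z$. If a primer vanishes along an ellipse, so does $\partial I/\partial\vec r=-\dot{\vec p}_I$, and hence the differential of $I$. The primers on a given ellipse therefore form a five-dimensional space. Define
$$\chi(e)=\max_{\vec p\ne0}\frac{\langle|\vec p|\rangle}{\max|\vec p|}. \tag{16}$$
The numerator is the averaged minimum-time Hamiltonian studied in the planar case in [3]. The denominator is the dual norm of impulsive control [12]. The upper bound in the next proposition is the standard duality argument.

**Proposition 3.3.** *As $\omega\to0$, both $\underline\kappa(\mathcal T_\omega)$ and $\overline\kappa(\mathcal T_\omega)$ tend to $\chi(e_d)$.*

*Proof.* Choose a maximizing primer with peak $1$, and realize it by an integral $I$ linear in $(\vec h,\vec e)$. On the tube, its peak is at most $1+O(\omega)$ and its mean is at least $\chi(e_d)-O(\omega)$. The primer is affine in $\vec v$, so the peak bound also holds along impulses with endpoints in the tube. Proposition 3.1 gives the lower bound.

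For the upper bound, let the desired ellipse have coordinates $z=0$ and period $T$. Let $P(t)=\partial z/\partial\vec v$ along it. The convex hull of $\{P(t)\vec w:0\le t\le T,\ |\vec w|\le1\}$ is the unit ball of a norm $\|\cdot\|$. By Carathéodory's theorem, any linearized change $z$ can be produced within one period by at most six impulses of total size at most $\|z\|$.

The dual norm of a covector $\ell$ is $\max_t|P(t)^{\mathrm T}\ell|$. Equation (16) therefore implies, for any starting phase,
$$\Big\|\int_0^TP(t)\vec d(t)\,dt\Big\|\le\chi(e_d)DT.$$

Start at $z=0$. At each time $nT$, measure $z_n$ and schedule impulses that produce the linearized change $-z_n$, taking the phase from the nearest state on the desired orbit. Then
$$\|z_{n+1}\|\le\chi(e_d)DT+O\big((\|z_n\|+D)^2\big).$$
By induction, $\|z_n\|\le\chi(e_d)DT+O(D^2)$. The particle stays in a tube of width $O(D)$ and spends fuel at rate at most $\chi(e_d)D+O(D^2)$. ∎

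**Theorem 3.** *For every $0\le e<1$,*
$$\chi(e)\ge1-\frac{e^3}{16}-\frac{3e^6}{64(1+e)}>0.914. \tag{17}$$
*Moreover, $\chi(e)=1-e^3/16+O(e^4)$ as $e\to0$.*

*Proof.* Scale to $a=1$. For $e=0$, the primer $\vec v$ has constant magnitude, so $\chi(0)=1$. For $e>0$, every primer has the form
$$\vec p=\xi_1\vec v+\xi_2r\hat\theta+\xi_3\Big[\cos\theta\,\hat r-\Big(1+\frac r{\eta^2}\Big)\sin\theta\,\hat\theta\Big]+[\xi_4\sin E+\xi_5(\cos E-e)]\hat h.$$
Up to constant factors, these five terms are the primers of $W$, of $h$, of the component of $\vec e$ along $\hat h_d\times\hat e_d$, and of the two components of $\vec h$ in the desired plane. Using $r\sin\theta=\eta\sin E$, we find that $q=|\vec p|^2$ equals
$$\begin{aligned}q={}&\frac{2(\xi_1-\xi_3\sin E)^2}{r}-\xi_1^2+2\eta\xi_1\xi_2+\xi_2^2r^2+\xi_3^2\Big(1+\frac{\sin^2E}{\eta^2}\Big)\\&-2\xi_2\xi_3\Big(\eta+\frac r\eta\Big)\sin E+[\xi_4\sin E+\xi_5(\cos E-e)]^2.\end{aligned} \tag{18}$$

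To prove Eq. (17), put $L=(1+e/2)\sqrt{1+e}+1-e\ge2$ and choose
$$\vec p=\frac1L\Big[(1+e/2)\sqrt{1-e}\;\vec v+r\hat\theta+\sqrt3\,e\sin E\,\hat h\Big]. \tag{19}$$
Then
$$L^2r(1-q)=2(r-r_p)(r-1-e/2)^2=\frac{e^3}{2}(1-\cos3E). \tag{20}$$
For the first equality, substitute $e^2\sin^2E=2r-r^2-\eta^2$. Both sides become cubics in $r$ with the same cubic, quadratic and constant coefficients, and both vanish at $r_p\ne0$.

Equation (20) gives $\max q=1$ and $\langle1-q\rangle\le e^3/8$. Since $(r-r_p)/r\le2e/(1+e)$, it also gives
$$1-q\le\frac{e^3}{1+e}(\cos E+\tfrac12)^2,\qquad\text{and hence}\qquad\langle(1-q)^2\rangle\le\frac{3e^6}{32(1+e)}.$$
The inequality $\sqrt q\ge1-\frac12(1-q)-\frac12(1-q)^2$, valid on $[0,1]$, proves Eq. (17).

For the converse, take a maximizing primer with $\max q=1$, and let $q_n$ be the Fourier coefficients of $q$ in $E$. The Fourier coefficients of $1/r$ are $\lambda^{|n|}/\eta$, where $\lambda=e/(1+\eta)$. All terms of Eq. (18) except the first are trigonometric polynomials of degree at most two. Since $\lambda^{-1}-\lambda=2\eta/e$, we obtain
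$$|q_n|=\frac{2\lambda^n}{\eta}M\quad(n\ge3),\qquad M=\xi_1^2+\frac{\eta^2\xi_3^2}{e^2}.$$
Average the nonnegative function $1-q$ over three equally spaced values of $E$, chosen to maximize the third harmonic of $q$. This yields
$$1-q_0\ge2|q_3|-2\sum_{j\ge2}|q_{3j}|=\frac{Me^3}{2}(1+O(e^2)).$$
Consequently,
$$1-\chi(e)\ge\tfrac12\langle1-q\rangle\ge\frac{1-e}{2}(1-q_0)\ge\frac{Me^3}{4}(1-Ce). \tag{21}$$

It remains to show that $M\ge1/4-O(e)$. Equations (17) and (21) give $M=O(1)$ and $1-q_0=O(e^3)$. Because $1-q\ge0$, every $q_n$ with $n\ne0$ is also $O(e^3)$. Thus $\xi_1=O(1)$ and $\xi_3=O(e)$, and $|\vec p|\le1$ bounds the other coefficients. Equation (18) becomes
$$q=(\xi_1+\xi_2)^2+(\xi_4\sin E+\xi_5\cos E)^2+O(e).$$
Its second harmonic gives $\xi_4^2+\xi_5^2=O(e)$. Its mean then gives $(\xi_1+\xi_2)^2=1+O(e)$. Finally, the coefficient of $\cos E$ in Eq. (18) is $2e(\xi_1^2-\xi_2^2)+O(e^2)$, so $\xi_1-\xi_2=O(e)$.

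Hence $M\ge\xi_1^2=1/4+O(e)$, and Eq. (21) completes the proof. ∎

**Remark 2.** The normal term in Eq. (19) cancels the leading second harmonic of the in-plane magnitude. The same device is familiar from constant-distance formations about circular orbits [13].

**Remark 3.** In [9], the disturbance components are bounded separately. Such a box contains a ball, so our lower bounds apply with $D$ equal to any number below the smallest component bound. Sharpness is claimed only for the Euclidean ball.

## 4 Illustrative Examples

### 4.1 Narrow Deadband Example

The Itokawa orbit simulated in [9] has $e_d=0.1$. For this eccentricity, Eq. (17) gives
$$1-\chi(0.1)<6.3\times10^{-5}.$$
In the weak-disturbance and narrow-tube limits, no hysteresis rule, estimator or predictive controller can lower the guaranteed fuel budget of exact cancellation by more than $0.0063\%$.

A particular perturbation may be much cheaper to tolerate. Any larger guaranteed saving in this regime must use information about the perturbation beyond its magnitude.

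### 4.2 Nearly Rectilinear Orbit Example

The constant $3/8$ has a simple mechanical interpretation. On a nearly rectilinear ellipse, a transverse disturbance has mean lever arm $3a/2$. It removes angular momentum $h$ in a time of about $2h/(3aD)$.

Restoring that momentum at apoapsis, with lever arm $2a$, costs $h/(2a)$. This corresponds to the rate $3D/4$. Waiting until almost all the momentum is gone makes it nearly free to raise the apoapsis. The bi-elliptic return then costs only $\Phi\approx h/(4a)$, which halves the rate. Theorem 1 shows that no other maneuver improves on this in the worst case.

## 5 Conclusions

This work established how far the worst-case fuel consumption of robust Keplerian path-following can be reduced under weak, norm-bounded disturbances. When the particle must follow an ellipse closely, the exact cancellation performed by the law of Negri and Prado is optimal up to the fraction $e^3/16+O(e^4)$, and up to $8.6\%$ at every eccentricity. When only the distance is constrained, the optimal consumption decreases to $3/8$ of the cost of cancellation as the shell widens. The excess over $3/8$ has exact order $(r_1/r_2)^{5/31}$.

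The exact cost of a shell of fixed width remains to be determined, as do the sharp constants for componentwise disturbance bounds.
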